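# The Consensus Time of Discrete-Time Polar Opinion Dynamics on Fixed Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In polar opinion dynamics, an individual moves toward the weighted average of her neighbors' opinions by a fraction, her susceptibility, that depends on her own opinion. We determine the worst-case consensus time of the discrete-time model up to constants that do not depend on the network. The network is any fixed, strongly connected digraph with self-weights bounded below, and the susceptibility is positive on the range of opinions.

For a common nonconstant analytic susceptibility function, the time needed to shrink an interval of opinions by a factor of four has the order of a windowed mixing time. This is the first $t$ at which DeGroot opinions, averaged over $[t,(1+\delta)t]$, have lost half of their spread, where $\delta$ is the oscillation of the susceptibility over the interval. Hence polarity slows the DeGroot model by at most a constant factor and can speed it up quadratically. No schedule of susceptibilities with the same range is faster by more than a constant factor. Among Lipschitz functions, those that attain the optimal order on all networks, at every fixed accuracy, are exactly those that are not constant on any interval.

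## I. Introduction

How long a group takes to agree is a basic question of opinion dynamics. In the DeGroot model [1], where individuals repeatedly average the opinions of their neighbors, the answer is the mixing time of the matrix of influence weights.

Amelkin, Bullo and Singh [2] introduced a continuous-time model in which openness to influence depends on the opinion currently held. Liu, Ye, Anderson, Başar and Nedić [3] studied its discrete-time version for stubborn positives and stubborn neutrals. Later work treats stubborn extremists, mixed populations and antagonistic ties [4]–[6]. These papers describe limiting behavior. In [3], exponential convergence is obtained by regarding the model as a linear system with time-varying weights, which discards the relation between susceptibility and opinion. That paper reports a simulation in which stubborn positives converge more slowly than DeGroot agents, and it asks for a quantitative comparison of the rates.

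We answer this question for fixed networks and positive susceptibility. Let $T_\delta$ be the first time $t$ at which DeGroot opinions, averaged over $[t,(1+\delta)t]$, have lost half of their initial spread in the worst case. Thus $T_0$ is the DeGroot consensus time. The time $T_1$ has the order of the Cesàro mixing time and can be of order $\sqrt{T_0}$. We prove three results.

- Let the susceptibility $f$ be common to all agents, nonconstant and analytic. Opinions in an interval $J$ need order $T_\delta$ steps, in the worst case, to contract by a factor of four, where $\delta=\max_Jf-\min_Jf$. This holds on every network and for every $J$, however short (Theorem 1).
- A planner who chooses every susceptibility at every step, within the same range, also needs order $T_\delta$ steps (Proposition 1).
- A Lipschitz $f$ reaches every fixed accuracy in $O(T_1)$ steps on all networks if and only if it is not constant on any interval. The upper bound allows individual functions that are uniformly increasing functions of $f$ (Theorem 2).

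The constants depend on the susceptibility functions, the accuracy and a lower bound on the self-weights. They do not depend on the number of agents or on the other weights. On a directed ring, for example, stubborn positives whose opinions are bounded away from $1$ reach any fixed accuracy in $O(n)$ steps, while DeGroot agents need order $n^2$.

The ring shows the mechanism. DeGroot averaging carries a pattern of opinions around the ring almost unchanged. Under polar dynamics different opinions travel at different speeds, so they run into one another and are averaged out. The same effect causes the decay of solutions of scalar conservation laws, found by Lax [7].

We adapt two tools from that theory. One is the interaction estimate of Golse and Perthame [8], which builds on an identity of Varadhan and on Tartar's compensated compactness [9]. The other is De Giorgi iteration, used for conservation laws by Silvestre [10]. Those results concern Euclidean space. A general network has no spatial coordinate, and our update rule is neither in conservation form nor order preserving in general. We therefore work along the time axis of each agent and control the discretization error with an exponential entropy.

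The closest dimension-free estimates that we know are in continuous time. They are the $1/t$ regularizing effect of Crandall and Pierre [11], under convexity-type conditions on the nonlinearity, and Aronson–Bénilan estimates on graphs under curvature conditions [12]. Other routes to faster averaging include lifting the state space [13] and using power means [14].

Section II develops the estimates for general susceptibility. Section III contains the main theorems, Section IV compares the standard polar models with the DeGroot model, and Section V concludes.

### A. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The *spread* of $z\in\mathbb R^n$ is $\operatorname{osc}z=\max_iz_i-\min_iz_i$. The ergodicity coefficient of a stochastic matrix $M$ is
$$\kappa(M)=\max\{\operatorname{osc}(Mz):z\in[0,1]^n\}.$$
It is convex and submultiplicative, and it bounds the modulus of every eigenvalue other than $1$.

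A *signal* is a bounded sequence $Z(0),Z(1),\dots$ in $\mathbb R^n$. We put $Z^+(t)=Z(t+1)$, $\partial_hZ(t)=Z(t+h)-Z(t)$ and $\partial=\partial_1$. Products, absolute values and inequalities of vectors are entrywise, and a scalar is identified with the corresponding constant vector. The symbol $\int_{[u,v]}$ denotes the unsigned integral over the interval between $u$ and $v$, in either order.

## II. The General Model

There are $n\ge2$ agents. Agent $i$ has a susceptibility function $f_i$ with values in $[0,1]$ and follows the rule of [3]:
$$x_i(t+1)=x_i(t)+f_i(x_i(t))\sum_jw_{ij}\,(x_j(t)-x_i(t)).\tag{1}$$
We fix $\beta\in(0,\frac12]$ and impose the following throughout.

**Assumption 1.** The matrix $W=[w_{ij}]$ is stochastic, irreducible and independent of time, and $w_{ii}\ge\beta$ for all $i$.

The other weights may be arbitrarily small. Let $L=I-W$, and let $\rho$ be the probability vector with $\rho^\top W=\rho^\top$. With $F(t)=\operatorname{diag}(f_i(x_i(t)))$, the model reads
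$$x(t+1)=S(t)x(t),\qquad S(t)=I-F(t)L.\tag{2}$$
Since $S(t)$ is stochastic, the largest opinion never increases and the smallest never decreases. An affine change of the opinion scale preserves the form of (1).

### A. Time Scales

For a closed interval $J$ of length $|J|>0$, the *consensus time* is
$$H_\varepsilon(J)=\min\{t:\operatorname{osc}x(t)\le\varepsilon|J|\text{ for all }x(0)\in J^n\}.$$
Let $M_d=\frac1{d+1}\sum_{s=0}^dW^s$. For $\delta\in[0,1]$ define
$$T_\delta=\min\{t\ge1:\kappa(W^tM_{\lfloor\delta t\rfloor})\le\tfrac12\},\qquad \tau=\max_{\operatorname{osc}z>0}\frac{\operatorname{osc}z}{\operatorname{osc}(Lz)}.$$
For the DeGroot model, $T_0\le H_{1/4}(J)\le2T_0$. The number $\tau\ge\frac12$ is Seneta's condition number of $W$ [15], and it has the order of the Cesàro mixing time studied in [16].

**Lemma 1.**

(a) For $\delta\in(0,1]$, we have $\tau/4\le T_\delta\le\min\{T_0,6\tau/\delta\}$.

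(b) For $m\ge0$, we have $\|LW^m\|_\infty\le(\beta(m+1))^{-1/2}$. Hence $T_0\le\lceil4\tau^2/\beta\rceil$.

*Proof:* (a) Clearly $T_\delta\le T_0$. Since $LM_d=(I-W^{d+1})/(d+1)$, we have $\kappa(M_d)\le2\tau/(d+1)$. Thus $T_\delta\le\lceil4\tau/\delta\rceil\le6\tau/\delta$. Since $\operatorname{osc}(z-W^sz)\le s\operatorname{osc}(Lz)$, the definition of $T_\delta$ gives $\operatorname{osc}z\le\frac12\operatorname{osc}z+2T_\delta\operatorname{osc}(Lz)$.

(b) Write $W=\beta I+(1-\beta)W_0$ with $W_0$ stochastic. For $X\sim\mathrm{Bin}(m+1,p)$, we have $((1-p)I+pW_0)^{m+1}=\mathbb E\,W_0^X$. Differentiating at $p=1-\beta$ gives
$$(m+1)LW^m=-\beta^{-1}\,\mathbb E[(X-\mathbb EX)W_0^X].$$
The first claim follows from $\operatorname{Var}X\le\beta(m+1)$. It implies $\kappa(W^m)\le\tau(\beta(m+1))^{-1/2}$, which gives the second. ∎

**Example 1.** On the *directed ring*, $w_{ii}=w_{i,i+1}=\frac12$, with indices modulo $n$. Adjacent entries of $z$ differ by at most $2\operatorname{osc}(Lz)$, so $\tau\le n$. The eigenvalue $\zeta=(1+e^{2\pi\mathrm i/n})/2$ has $|\zeta|=\cos(\pi/n)$ and $|1-\zeta|\le\pi/n$. Therefore
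$$\kappa(W^tM_{\lfloor\delta t\rfloor})\ge1-\frac{\pi^2t}{2n^2}-\frac{\pi\delta t}{n}.$$
Together with Lemma 1, this shows that $T_0$ has order $n^2$ and that $T_\delta$ has order $\min\{n^2,n/\delta\}$. □

The lower bound holds however the susceptibilities are chosen.

**Proposition 1.** Let $0\le\delta\le\sigma\le1$. There is an $x(0)\in[0,1]^n$ with the following property. For every sequence of diagonal matrices $F(t)$ with diagonal entries in $[\sigma-\delta,\sigma]$, the solution of (2) has $\operatorname{osc}x(t)>\frac14$ for all $t\le\beta T_\delta/1000$.

*Proof:* Put $c=\beta/1000$. If $cT_\delta<1$, any $x(0)$ of spread $1$ will do. Otherwise let $m=\lfloor(T_\delta-1)/2\rfloor\ge T_\delta/3$ and $d=\lfloor2m\delta\rfloor$. As $2m<T_\delta$, some $z\in[0,1]^n$ has $\operatorname{osc}(W^{2m}M_dz)>\frac12$. Take $x(0)=y=W^mM_dz$. Then
$$\|Ly\|_\infty\le\min\{(d+1)^{-1},(\beta m)^{-1/2}\}.$$

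Let $P=I-\sigma L$ and $e(t)=x(t)-P^ty$. We have $e(t+1)=S(t)e(t)+(\sigma I-F(t))P^tLy$, so $\|e(t)\|_\infty\le t\delta/(d+1)\le t/(2m)$.

Next, $P^t=\mathbb E\,W^X$ with $X\sim\mathrm{Bin}(t,\sigma)$. For $j=\lfloor\sigma t\rfloor$, this gives
$$\|P^ty-W^jy\|_\infty\le\mathbb E|X-j|\,\|Ly\|_\infty\le(\sqrt t+1)(\beta m)^{-1/2}.$$
If $t\le cT_\delta$, then $t/m\le3c$ and $1/m\le3c$. Also $j\le m$, so $\operatorname{osc}(W^jy)>\frac12$. Hence $\operatorname{osc}x(t)>\frac12-3c-4\sqrt{3c/\beta}>\frac14$. ∎

### B. Balance Laws

For the rest of Section II, opinions lie in $[0,1]$ and the following holds.

**Assumption 2.** There are $\alpha,\delta\in(0,1]$, $\sigma\in[\alpha,1]$, $K\ge1$ and $g:[0,1]\to\mathbb R$ with these properties. Each $f_i$ takes values in $[\alpha,1]$. The functions $g$ and $(f_i-\sigma)/\delta$ are $K$-Lipschitz and bounded in modulus by $K$. For all $i,u,v$,
$$(f_i(u)-f_i(v))(g(u)-g(v))\ge\delta\,(g(u)-g(v))^2.\tag{3}$$

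The main case is $f_i=\sigma+\delta g$. From here to the end of this section, $c$ and $C$ denote positive constants that depend only on $\alpha,\beta,K$. In particular, they do not depend on $W$ or $\delta$.

Put $P=I-\sigma L$ and
$$\mathcal DZ=PZ-Z^+.$$
The operator $\mathcal D$ commutes with time shifts, and $\rho^\top\mathcal DZ=-\rho^\top\partial Z$. Direct expansion gives
$$\mathcal D(YZ)=Y^+\mathcal DZ+Z^+\mathcal DY+\Gamma(Y,Z),\tag{4}$$
where $\Gamma(Y,Z)_i=\sum_jp_{ij}(Y_j-Y_i^+)(Z_j-Z_i^+)$.

The function $b_i=(\sigma/f_i-1)/\delta$ has modulus and Lipschitz constant at most $K/\alpha^2$. For a function $\psi$ with Lipschitz derivative, let $\hat\psi_i(u)=\int_0^u\psi'b_i$. We write $\psi(x)$ and $\hat\psi(x)$ for the signals with entries $\psi(x_i(t))$ and $\hat\psi_i(x_i(t))$. Define the signal $\mu^\psi$ by
$$\mathcal D\psi(x)=\delta\,\partial\hat\psi(x)+\mu^\psi.\tag{5}$$
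Since $x_i^+=\sum_js_{ij}x_j$, Taylor's formula at $x_i^+$ gives
$$E_i^\psi:=\sum_js_{ij}\psi(x_j)-\psi(x_i^+)=\sum_js_{ij}\int_{[x_i^+,x_j]}|u-x_j|\,\psi''(u)\,du.\tag{6}$$

For a level $a\in(0,1)$, let $\chi_i^a(t)$ be the indicator of $x_i(t)>a$. We use three functions that vanish on $[0,a]$, defined by
$$\psi_1'(u)=(u-a)_+,\qquad\psi_2'(u)=(u-a)_+\,g(u),\qquad\Psi_a'(u)=\frac{(e^{\lambda(u-a)}-1)_+}{\lambda},$$
where $\lambda=2K/(\alpha^3\beta)$. Each of them satisfies $|\psi(x)|+|\hat\psi(x)|\le C\chi^a$. Also $\Psi_a(u)\ge\frac12(u-a)_+^2$. Write $E^a=E^{\psi_1}\ge0$.

**Lemma 2.**

(a) $\mu^{\Psi_a}\ge\frac\alpha2E^a$.

(b) For $\psi\in\{\psi_1,\psi_2\}$,
$$|\mu^\psi|+\Gamma(\psi(x),\psi(x))+|\partial\psi(x)|^2+|\partial\hat\psi(x)|^2\le CE^a.$$

(c) $\sum_{t\ge0}\rho^\top E^a(t)\le C$, and $\rho^\top\Psi_a(x(t'))\le\alpha^{-2}\rho^\top\Psi_a(x(t))$ whenever $t'\ge t$.

*Proof:* Row $i$ of $P-I$ is $\sigma/f_i(x_i)$ times row $i$ of $S-I$. Hence
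$$(\mathcal D\psi(x))_i=\frac{\sigma}{f_i(x_i)}E_i^\psi+\delta\,b_i(x_i)\,(\psi(x_i^+)-\psi(x_i)).$$
Subtracting $\delta\int_{x_i}^{x_i^+}\psi'b_i$ and using the Lipschitz bound on $b_i$, we get
$$\Big|\mu_i^\psi-\frac{\sigma}{f_i(x_i)}E_i^\psi\Big|\le\frac K{\alpha^2}\int_{[x_i^+,x_i]}|u-x_i|\,|\psi'(u)|\,du.\tag{7}$$
Note that $s_{ii}\ge\beta$ and $\alpha\le\sigma/f_i\le1/\alpha$.

(a) We have $|\Psi_a'|\le\Psi_a''/\lambda$. Comparison with the term $j=i$ of (6) bounds the right side of (7) by $KE_i^{\Psi_a}/(\alpha^2\lambda\beta)=\frac\alpha2E_i^{\Psi_a}$. Moreover $E^{\Psi_a}\ge E^a$, because $\Psi_a''\ge\psi_1''$.

(b) Here $|\psi'|+|\psi''|\le C\psi_1''$ almost everywhere, so (6) and (7) give $|\mu^\psi|\le CE^a$. With $y=(x-a)_+$, formula (6) also gives
$$E_i^a\ge\tfrac12\sum_js_{ij}(y_j-y_i^+)^2.$$
Both $\psi(u)$ and $\hat\psi_i(u)$ are $C$-Lipschitz functions of $(u-a)_+$. The other three bounds now follow from $s_{ii}\ge\beta$ and $p_{ij}\le s_{ij}/(\alpha\beta)$.

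(c) By (5) and (a), the quantity $\rho^\top(\Psi_a(x)+\delta\hat\Psi_a(x))$ decreases by at least $\frac\alpha2\rho^\top E^a$ at each step. The $i$th entry of $\Psi_a(x)+\delta\hat\Psi_a(x)$ is $\int_0^{x_i}\Psi_a'\,\sigma/f_i$, which lies between $\alpha\Psi_a(x_i)$ and $\Psi_a(x_i)/\alpha$. Both claims follow. ∎

The next lemma is where polarity helps. It limits how often an agent can cross an interval of opinions over which the susceptibility changes. Fix levels $a<a'$ with $\gamma=|g(a')-g(a)|>0$. For $h\ge1$, let $\xi_i^h(t)=1$ if one of $x_i(t)$ and $x_i(t+h)$ is at most $a$ and the other exceeds $a'$. Let $\xi_i^h(t)=0$ otherwise.

**Lemma 3.** There are signals $Q,Z$ with $|Q(t)|+|Z(t)|\le Ch(\chi^a(t)+\chi^a(t+h))$ such that
$$\mathcal DQ\ge\delta\,\partial Z+c\,\delta\gamma^6\xi^h-CV,\tag{8}$$
where $V(t)=hE^a(t)+hE^a(t+h)+\sum_{s=0}^{h-1}E^a(t+s)$. Moreover,
$$\sum_{t\ge0}\rho^\top\xi^h(t)\le\frac{Ch}{\delta\gamma^6}.\tag{9}$$

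*Proof:* For $k=1,2$, put $A_k=\partial_h\psi_k(x)$ and $B_k=\partial_h\hat\psi_k(x)$. Let
$$G(t)=\sum_{s=0}^{h-1}\psi_1(x(t+s)),\qquad U(t)=\sum_{s=0}^{h-1}\mu^{\psi_1}(t+s).$$
Then $\partial G=A_1$, and (5) gives
$$\mathcal DG=\delta B_1+U,\qquad\mathcal DA_2=\delta\,\partial B_2+\partial_h\mu^{\psi_2}.$$
Take $Q=GA_2$ and $Z=GB_2$. They satisfy the stated bound because $|G|\le Ch$. By (4) and the identity $G^+\partial B_2=\partial Z-A_1B_2$,
$$\mathcal DQ=\delta\,\partial Z+\delta(A_2B_1-A_1B_2)+\big\{G^+\partial_h\mu^{\psi_2}+A_2^+U+\delta B_1\partial A_2+\Gamma(G,A_2)\big\}.$$

By Lemma 2(b), the first two terms in braces have modulus at most $CV$. For the last two, use Lemma 2(b) with the Cauchy–Schwarz and triangle inequalities for $\Gamma$. Each has modulus at most
$$C\Big(\sqrt{E^a(t)}+\sqrt{E^a(t+h)}\Big)\sum_{s=0}^{h-1}\sqrt{E^a(t+s)}\le CV(t).$$

For the main term, let $\omega(u)=(u-a)_+$, and let $u$ and $v$ range over the interval between $x_i(t)$ and $x_i(t+h)$. Symmetrization and (3) give
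$$\begin{aligned}(A_2B_1-A_1B_2)_i&=-\frac12\iint\omega(u)\omega(v)(g(u)-g(v))(b_i(u)-b_i(v))\,du\,dv\\&\ge\frac\alpha2\iint\omega(u)\omega(v)(g(u)-g(v))^2\,du\,dv\ \ge\ 0.\end{aligned}$$
If $\xi_i^h(t)=1$, the interval contains $[a,a']$. Put $e=\gamma/(4K)\le(a'-a)/4$. On $[a,a+e]\times[a'-e,a']$ we have $|g(u)-g(v)|\ge\gamma/2$, and $\omega$ has integral at least $e^2/2$ over each factor. So the last expression is at least $c\gamma^6$, which proves (8).

To obtain (9), multiply (8) by $\rho^\top$ and sum over $t$. The terms with $Q$ and $Z$ telescope, and $\sum_t\rho^\top V(t)\le Ch$ by Lemma 2(c). ∎

### C. Block Averages

Estimate (9) says little about agents with small $\rho_i$, so we also need estimates that hold for each agent. Fix an integer *block length* $\ell\ge1$ and let $R=\lfloor\ell/\delta\rfloor\ge\ell/(2\delta)$. Put $\overline Z(t)=\frac1\ell\sum_{s=0}^{\ell-1}Z(t+s)$ and
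$$\|Z\|_{t_0}=\sup_{t\ge t_0}\max_i\overline{|Z|}_i(t),\qquad\langle Z\rangle_{t_0}=\sup_{t\ge t_0}\max_i\sum_{k=0}^{R-1}\big(P^{R-1-k}\,\overline{|Z|}(t+k)\big)_i.$$
These seminorms do not increase when $t_0$ increases or when $Z$ is replaced by $Z^+$. Also $\langle Z\rangle_{t_0}\le R\|Z\|_{t_0}$.

**Lemma 4.** Suppose that $\mathcal DY\ge\delta\,\partial Z+U-V$ with $U,V\ge0$.

(a) $\langle U\rangle_{t_0+\ell}\le4\|Y\|_{t_0}+4\|Z\|_{t_0}+2\langle V\rangle_{t_0}$.

(b) If $Y\ge0$ and $V=0$, then $\|Y\|_{t_0+R+\ell}\le(2\langle Y\rangle_{t_0}+4\langle Z\rangle_{t_0})/R$.

*Proof:* Let a tilde denote the block average applied twice. Then
$$\delta\,|\widetilde{\partial Z}(t)|=\frac\delta\ell\,|\overline Z(t+\ell)-\overline Z(t)|\le\frac1R\big(\overline{|Z|}(t)+\overline{|Z|}(t+\ell)\big).$$
For a nonnegative signal $X$, a comparison of coefficients gives
$$\overline X(t+\ell)\le\widetilde X(t)+\widetilde X(t+\ell).\tag{10}$$
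Let $t\ge t_0$ and $0\le j\le R$. Average the hypothesis twice, evaluate it at time $t+k$, multiply by $P^{R-1-k}$, and sum over $j\le k<R$. The terms with $Y$ telescope, leaving
$$\widetilde Y(t+R)+\sum_{k=j}^{R-1}P^{R-1-k}\widetilde U(t+k)\le P^{R-j}\widetilde Y(t+j)+\frac2R\langle Z\rangle_{t_0}+\langle V\rangle_{t_0}.$$
For (a), take $j=0$ and apply (10) to $U$. For (b), drop the sum, average over $j=1,\dots,R$, and apply (10) to $Y$. ∎

Call a level $q$ *$r$-regular* if $[q-r,q+r]\subset(0,1)$ and
$$|g(q+u)-g(q+u/2)|\ge r|u|\qquad\text{for }|u|\le r.$$
The property persists when $r$ is decreased. An interior point at which $g$ has a nonzero derivative is $r$-regular for some $r>0$.

We now show that if every agent is only rarely above $q-r$, then soon no agent is ever above $q$.

**Lemma 5.** There is a $\theta_*>0$, depending only on $\alpha,\beta,K,r$, with the following property. Let $q$ be $r$-regular, let $\ell\in\{1,2,4,\dots\}$, and suppose that $\|\chi^{q-r}\|_{t_0}\le\theta_*$. Then $x(t)\le q$ for all $t\ge t_0+8(\ell-1)/\delta$.

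*Proof:* Let $a<a'<a''$ be levels with $\gamma=|g(a')-g(a)|>0$, and suppose that $\theta=\|\chi^a\|_{t_0}\le\frac12$. We claim that
$$\|\chi^{a''}\|_{t_0+3\ell+R}\le\frac{C\theta^2}{\gamma^6(a''-a')^2}.\tag{11}$$

Lemmas 2(a) and 4(a) give $\langle E^a\rangle_{t_0+\ell}\le C\theta$. Applying Lemma 4(a) to (8) then gives
$$\langle\xi^h\rangle_{t_0+2\ell}\le\frac{Ch\theta}{\delta\gamma^6}.$$
The number $n_0=\theta\ell$ is an integer, and (11) is trivial if $n_0=0$. Otherwise let $t\ge t_0$. The times $t+1,\dots,t+2n_0$ lie in one block, so each agent is at or below $a$ at no fewer than $n_0$ of them. Hence $\chi^{a'}(t)\le n_0^{-1}\sum_{h=1}^{2n_0}\xi^h(t)$, and
$$\langle\chi^{a'}\rangle_{t_0+2\ell}\le\frac{Cn_0\theta}{\delta\gamma^6}\le\frac{CR\theta^2}{\gamma^6}.$$
Now apply Lemma 4(b) to $Y=\Psi_{a'}(x)$ and $Z=\hat\Psi_{a'}(x)$. Since $Y+|Z|\le C\chi^{a'}$ and $Y\ge\frac12(a''-a')^2\chi^{a''}$, this proves (11).

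We iterate (11), halving the block length each time. Put
$$a_j=q-r4^{-j},\qquad\ell_j=\ell2^{-j},\qquad t_{j+1}=t_j+3\ell_j+\lfloor\ell_j/\delta\rfloor.$$
Let $\theta_j$ be $\|\chi^{a_j}\|_{t_j}$ computed with block length $\ell_j$. Take $a=a_j$, $a'=q-r4^{-j}/2$ and $a''=a_{j+1}$. Then $\gamma\ge r^24^{-j}$ and $a''-a'=r4^{-j-1}$. Halving the block length at most doubles $\|\cdot\|$. So, as long as $\theta_j\le\frac12$ and $\ell_j\ge2$,
$$\theta_{j+1}\le C_04^{8j}\theta_j^2,\qquad C_0=Cr^{-14}\ge1.$$
With $\theta_*=4^{-8}/C_0$, induction gives $\theta_j\le4^{-8j}\theta_*$.

At $j=\log_2\ell$ the block length is $1$, so $\theta_j\in\{0,1\}$, and therefore $\theta_j=0$. For this $j$ we have $t_j\le t_0+8(\ell-1)/\delta$. ∎

The mixing time enters only through the next lemma.

**Lemma 6.** Let $Y=\Psi_a(x)$ and let $m\ge1$ be an integer. Let $k=\lceil2mT_\delta/\alpha\rceil$ and $\ell\ge m^2\delta T_\delta$. Then for all $t\ge0$,
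$$\overline Y(t+k)\le\rho^\top\overline Y(t)+C/m.$$

*Proof:* Averaging (5) and using Lemma 2(a) gives
$$\overline Y(t+1)\le P\overline Y(t)+C\delta/\ell.\tag{12}$$
Put $z=\overline Y(t)$. Since $\overline Y(t+1)\ge z-C/\ell$, inequality (12) implies $\sigma Lz\le C/\ell$. Hence $z\le W^sz+Cs/\ell$ for all $s$.

Let $M=M_{\lfloor\delta T_\delta\rfloor}$. The matrix $M^m$ is a convex combination of powers $W^s$ with $s\le m\delta T_\delta$, so $z\le M^mz+C/m$. Iterating (12), we obtain
$$\overline Y(t+k)\le P^kz+Ck\delta/\ell\le P^kM^mz+C/m.$$
Now $P^k=\mathbb E\,W^X$, where $X\sim\mathrm{Bin}(k,\sigma)$ has mean at least $2mT_\delta$. By Chebyshev's inequality,
$$\kappa(P^kM^m)\le\Pr(X<mT_\delta)+\kappa(W^{T_\delta}M)^m\le2/m+2^{-m}.$$
Since $\rho^\top P^kM^m=\rho^\top$ and $\operatorname{osc}z\le C$, it follows that $P^kM^mz\le\rho^\top z+C/m$. ∎

### D. The Upper Bound

For $N\ge2$ and $j\in[N]$, let $O_j$ be the open interval $\big((j-\frac34)/N,\,(j-\frac14)/N\big)$.

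**Proposition 2.** Let Assumptions 1 and 2 hold. Suppose that every $O_j$ contains an $r$-regular level $q_j$, where $r\le1/(4N)$. Then there is a constant $C_*$, depending only on $\alpha,\beta,K,r$, such that $\operatorname{osc}x(t)\le3/N$ for all $x(0)\in[0,1]^n$ and all $t\ge C_*T_\delta$.

*Proof:* Let $q=q_j$ and $q'=q_{j+1}$ be consecutive levels, so that $2r\le q'-q\le3/(2N)$. We show that for $t\ge C_*T_\delta$,
$$x(t)\le q'\quad\text{or}\quad x(t)\ge q.\tag{13}$$
This suffices. Indeed, the open interval between the extreme opinions then contains at most one of the levels, so its length is at most $3/N$.

*Choice of parameters.* Put $a=q+r/2$ and $a'=q+r$, so that $\gamma=|g(a')-g(a)|\ge r^2$. Let
$$Y=\Psi_{a'}(x),\qquad Y^*=\Psi_{1-a}(1-x).$$
Thus $Y_i$ vanishes unless $x_i>a'$, and $Y_i^*$ vanishes unless $x_i<a$. The reflection $u\mapsto1-u$ preserves Assumption 2 and regularity, so the lemmas apply to $Y^*$ as well.

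Let $C_1$ bound $Y$, $Y^*$ and the constant of Lemma 6. Let $\theta_*$ be the constant of Lemma 5 for radius $r/4$. Set
$$\eta=\alpha^2r^2\theta_*/64,\qquad m=\lceil16C_1/\eta\rceil,\qquad k=\lceil2mT_\delta/\alpha\rceil.$$
Let $\ell$ be the least element of $\{1,2,4,\dots\}$ with $\ell\ge m^2\delta T_\delta$. Then
$$(\ell-1)/\delta\le2m^2T_\delta.\tag{14}$$

*One side becomes small on average.* Let $\Theta\ge mk$ be an integer. Suppose that $\rho^\top Y(t)>\eta$ and $\rho^\top Y^*(t)>\eta$ for all $t<\Theta+\ell$. Draw $i$ from $\rho$ and, independently, draw $t$ uniformly from $\{0,\dots,\Theta-1\}$. By Lemma 6,
$$D=\rho^\top\overline Y(t)+C_1/m-\overline Y_i(t+k)\ge0.$$
Telescoping in $t$ gives $\mathbb ED\le C_1/m+C_1k/\Theta\le\eta/8$. If $\overline Y_i(t+k)\le\eta/2$, then $D>\eta/2$. By Markov's inequality, this has probability at most $\frac14$. The same holds for $Y^*$.

With probability at least $\frac12$, therefore, both block averages exceed $\eta/2$. In that case agent $i$ spends at least $\eta\ell/(2C_1)$ steps of the block above $a'$, and at least that many below $a$. Counting pairs of such steps gives
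$$\sum_{h=1}^{\ell-1}\overline{\xi^h_i}(t+k)\ge\frac{\eta^2\ell}{4C_1^2}.$$
Taking expectations and using (9) and (14), we find
$$\frac{\Theta\eta^2\ell}{8C_1^2}\le\sum_{h=1}^{\ell-1}\sum_{s\ge0}\rho^\top\xi^h(s)\le\frac{C\ell(\ell-1)}{\delta r^{12}}\le\frac{2C\ell m^2T_\delta}{r^{12}}.$$
This fails when $\Theta$ is a large enough multiple of $T_\delta$. Hence there is a time $t_1\le C_2T_\delta$, with $C_2$ depending only on $\alpha,\beta,K,r$, at which $\rho^\top Y(t_1)\le\eta$ or $\rho^\top Y^*(t_1)\le\eta$.

*That side becomes empty.* Suppose that $\rho^\top Y(t_1)\le\eta$. By Lemmas 2(c) and 6, for all $t\ge t_1$,
$$\overline Y(t+k)\le\eta/\alpha^2+C_1/m\le r^2\theta_*/32.$$
Since $Y\ge(r^2/32)\chi^{q'-r/4}$, we get $\|\chi^{q'-r/4}\|_{t_1+k}\le\theta_*$. Lemma 5 and (14) now give $x(t)\le q'$ for $t\ge t_1+k+16m^2T_\delta$.

Suppose instead that $\rho^\top Y^*(t_1)\le\eta$. We have $Y_i^*\ge r^2/32$ whenever $x_i<q+r/4$, so the reflected argument gives $x(t)\ge q$ from the same time on. This proves (13). ∎

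## III. Susceptibility Functions

Fix a compact interval $\Omega\subset[-1,1]$ of positive length that contains the initial opinions. We apply Propositions 1 and 2 to two classes of functions.

### A. Analytic Susceptibility

*Motivation.* The standard polar models [2], [3] are stubborn positives, $f(u)=\frac12(1-u)$, stubborn neutrals, $f(u)=u^2$, and stubborn extremists, $f(u)=1-u^2$. All three are polynomials. As opinions approach one another, their susceptibilities also become nearly equal, so the speed of agreement can change with the remaining spread. We measure this by
$$\delta(J)=\max_Jf-\min_Jf.$$

*Analysis.* The following theorem gives the speed at every scale.

**Theorem 1.** Let all agents use a function $f:\Omega\to(0,1]$ that is nonconstant and extends analytically to a neighborhood of $\Omega$. There are constants $c,C>0$, depending only on $f$, $\Omega$ and $\beta$, such that
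$$c\,T_{\delta(J)}\le H_{1/4}(J)\le C\,T_{\delta(J)}$$
for every $W$ satisfying Assumption 1 and every closed interval $J\subset\Omega$ of positive length.

*Proof:* Let $u_J$ be the left endpoint of $J$. Put $\sigma=\max_Jf$ and $\delta=\delta(J)>0$. After rescaling $J$ to $[0,1]$, the susceptibility is $\sigma+\delta g_J$, where
$$g_J(u)=\frac{f(u_J+|J|u)-\sigma}{\delta}$$
has range $[-1,0]$. The lower bound is Proposition 1. The upper bound follows from Proposition 2 with $N=12$ and $\alpha=\min_\Omega f$, once we show that $K$ and $r$ can be chosen independently of $J$.

We claim that every sequence of functions $g_J$ has a subsequence converging in $C^1[0,1]$ to a nonconstant analytic function. Pass to a subsequence along which $u_J\to u_*$ and $|J|$ converges. If the limiting length is positive, the claim is clear.

Otherwise let $k\ge1$ be the least integer with $f^{(k)}(u_*)\ne0$. In $C^1[0,1]$,
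$$f(u_J+|J|u)-f(u_J)=p_J(u)+O(|J|^{k+1}),\qquad p_J(u)=\sum_{j=1}^k\frac{f^{(j)}(u_J)}{j!}|J|^ju^j.$$
The oscillation over $[0,1]$ is a norm on the polynomials of degree at most $k$ that vanish at $0$. Hence the oscillation of $p_J$ is eventually at least a positive multiple of $|J|^k$, and its ratio to $\delta(J)$ tends to $1$. So $p_J/\delta(J)$ is bounded in a finite-dimensional space, while the remainder divided by $\delta(J)$ tends to zero. A subsequence of $g_J$ therefore converges to a polynomial with range $[-1,0]$. This proves the claim.

The closure $\mathcal G$ of $\{g_J\}$ in $C^1[0,1]$ is thus compact, which provides a uniform $K$. Let $g\in\mathcal G$. Since $g$ is nonconstant and analytic, there are points $q_j\in O_j$ and an $r\in(0,\frac1{48}]$ such that $|g'|>2r$ on each $[q_j-r,q_j+r]$. The same holds for all functions near $g$ in $C^1$, and it makes each $q_j$ $r$-regular by the mean value theorem. A finite cover of $\mathcal G$ provides a uniform $r$. ∎

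For $u\in\Omega$, let $k(u)$ be the least $k\ge1$ with $f^{(k)}(u)\ne0$, and put $\nu=\max_\Omega k(u)$.

**Corollary 1.** Under the hypotheses of Theorem 1, for all $x(0)\in\Omega^n$ and $t\ge1$,
$$\operatorname{osc}x(t)\le C\min\big\{(\tau/t)^{1/\nu},\ e^{-ct/T_0}\big\},$$
where $c,C>0$ depend only on $f$, $\Omega$ and $\beta$.

*Proof:* The subsequence argument above shows that $\delta(J)\ge c|J|^\nu$ for all $J$. Suppose that the opinions lie in a subinterval of length $4^{-j}|\Omega|$. By Theorem 1 and Lemma 1(a), they lie in one of length $4^{-j-1}|\Omega|$ after at most $C\min\{4^{\nu j}\tau,T_0\}$ further steps. Summing, the spread is at most $4^{-j}|\Omega|$ by time $C\min\{4^{\nu j}\tau,jT_0\}$. ∎

**Remark 1.** Proposition 1 allows a planner who knows the network and all opinions to choose any susceptibilities in $f(J)$. Theorem 1 shows that rule (1) matches the best such plan in the worst case, up to a constant factor. The agents achieve this without memory and without knowledge of the network beyond their own weights. □

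### B. Lipschitz Susceptibility

*Motivation.* The exact shape of a susceptibility function is seldom known, and it may differ between individuals who agree on which opinions are the more entrenched. It is therefore useful to know which property of $f$ causes the acceleration.

*Analysis.* Proposition 1 with $\sigma=\delta=1$, together with Lemma 1(a), shows that $H_\varepsilon(\Omega)\ge\beta\tau/4000$ for all susceptibility functions and all $\varepsilon\le\frac14$. The next theorem identifies the functions that attain this order.

**Theorem 2.** Let $f:\Omega\to(0,1]$ be Lipschitz. The following are equivalent.

(i) The function $f$ is not constant on any interval of positive length.

(ii) For every $\varepsilon\in(0,\frac14]$ there is a constant $C$ such that, when all agents use $f$, we have $H_\varepsilon(\Omega)\le C\tau$ for every $W$ satisfying Assumption 1.

Under (i), the bound in (ii) also holds when the agents use individual $K$-Lipschitz functions $f_i:\Omega\to[\alpha,1]$, with $\alpha>0$, such that
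$$(f_i(u)-f_i(v))(f(u)-f(v))\ge\alpha\,(f(u)-f(v))^2\quad\text{for all }u,v\in\Omega.$$
The constant then depends only on $f,\Omega,\varepsilon,\alpha,\beta,K$.

*Proof:* Assume (i). It suffices to treat individual functions, since $f_i=f$ is a special case. Rescale $\Omega$ to $[0,1]$. After enlarging $K$, Assumption 2 holds with $\sigma=\delta=1$ and $g=\alpha f$.

Take $N=\lceil3/\varepsilon\rceil$. On each $O_j$, the function $g$ is absolutely continuous and nonconstant, so it has a nonzero derivative at some point. These $N$ points are $r$-regular for a common $r\le1/(4N)$. Proposition 2 and Lemma 1(a) give $H_\varepsilon(\Omega)\le CT_1\le6C\tau$.

Conversely, suppose that $f$ is constant on an interval $J$, and take $\varepsilon=|J|/(4|\Omega|)$. Apply Proposition 1 with $\delta=0$ to opinions in $J$ on the directed ring. By Example 1, $H_\varepsilon(\Omega)\ge cn^2$, whereas $\tau\le n$. So (ii) fails. ∎

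## IV. Comparison with the DeGroot Model

Theorem 1 applies to the three standard models on any compact interval $\Omega$ that avoids the zeros of $f$. On fixed networks, this includes all initial conditions for which [3] proves exponential convergence.

Corollary 1 bounds the spread by $C\tau/t$ for stubborn positives and for stubborn neutrals of one sign. It gives $C\sqrt{\tau/t}$ for stubborn extremists. On the directed ring, Theorem 1 and Example 1 give the following orders.

| Model | Opinion interval $J$ | Order of $H_{1/4}(J)$ |
|---|---|---|
| DeGroot | any | $n^2$ |
| Stubborn positives | length $d$, bounded away from $1$ | $\min\{n^2,\,n/d\}$ |
| Stubborn neutrals | length $d$, bounded away from $0$ | $\min\{n^2,\,n/d\}$ |
| Stubborn extremists | $[-d/2,d/2]$ with $d\le1$ | $\min\{n^2,\,n/d^2\}$ |

For stubborn positives, the advantage lasts until the spread is of order $1/n$. By Lemma 1(b), no network allows more than a quadratic gain.

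**Remark 2.** The gain requires nonreversible influence. Suppose that $\rho_iw_{ij}=\rho_jw_{ji}$ for all $i,j$, as for averaging on an undirected weighted graph. For such chains with $w_{ii}\ge\beta$, the mixing time and the Cesàro mixing time agree up to a factor depending only on $\beta$. This goes back to Aldous; see [17, Theorem 1.4, Proposition 2.11 and Remark 5.3]. All the times $T_\delta$ then have the same order, so under the hypotheses of Theorem 1 the polar and DeGroot consensus times are comparable at every scale. □

**Remark 3.** Our constants are not optimized, and they grow as $\min_\Omega f\to0$. The results are therefore consistent with the slowdown seen in [3] for thirty agents, some of whom were almost completely stubborn. □

## V. Conclusions

On a fixed strongly connected network with self-weights bounded below, a positive nonconstant analytic susceptibility affects the worst-case consensus time in the same way, up to constants, as averaging the DeGroot opinions over a window of time. The relative length of the window is the oscillation of the susceptibility over the opinion interval. This gives the order of the consensus time at every scale and shows that it is optimal among schedules with the same range. For positive Lipschitz functions, the optimal order at every fixed accuracy is attained exactly when the function is not constant on any interval.

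Two cases are not covered. The proof uses the invariance of the network under time shifts, so it does not extend directly to time-varying graphs. It also gives no uniform bound when opinions approach a zero of the susceptibility.
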